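# Stock-Outs and the Curse of Dimensionality in Blind Network Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

We study blind network revenue management when a stock-out closes only the products that need the missing resource. Requests are served while stock lasts, demand depends only on posted prices, and the full information benchmark obeys the same rule.

For a finite price set, the market size needed for learning is governed by a number $G$, the largest absolute entry in the inverse of a triangular submatrix of the consumption matrix. Up to factors polynomial in the size of the problem, the relative revenue loss in a market of size $n$ is at most $Gn^{-1/3}$. Up to such factors, every network with $G>1$ has a two-price instance with loss at least $Gn^{-1/2}$ once $n$ exceeds $G^2$. If each product uses at most two units of resource, then $G=1$. If $w\ge3$ units are allowed, there are two-price instances with $d$ products on which every policy loses a constant fraction of revenue in a market of size of order $(w-1)^{3d}$.

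For a box of prices in dimension $d\ge2$ and demand of smoothness $s$, the worst-case loss has order $n^{-s/(3s+d)}$ up to a logarithmic factor. The lower bound holds even when demand is strongly monotone and revenue is a known, strongly concave function of the demand rate.

**Keywords:** revenue management, network, learning, lost sales, minimax, curse of dimensionality.

## 1 Introduction

### 1.1 Background and overview of the main contributions

**Background and motivation.** A firm sells $d$ products built from shared, finite resources and must learn demand while it sets prices. Besbes and Zeevi (2012) showed that a short price test followed by a fixed plan is asymptotically optimal for this problem. Up to logarithms, their relative loss is $n^{-1/3}$ for finitely many prices and $n^{-s/(3s+d)}$ for a continuum. They stress that the first rate is independent of dimension. Later work obtained $n^{-1/2}$, up to logarithms and with polynomial dependence on dimension, in both settings (in the second, under further regularity).

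These guarantees are measured against a deterministic problem in which requests never exceed stock. Just after their Algorithm 1, Besbes and Zeevi observe that a real firm would close only the products affected by a stock-out. This does not weaken their guarantee. But if the *benchmark* is given the same freedom, the deterministic problem no longer bounds it. For example, with one price vector and two separately stocked products, the linear program stops at the first stock-out while the firm keeps selling.

We ask how far their results can be improved when the blind firm and the informed firm both operate in this way.

**Overview of the main contributions.** Dimension becomes an obstacle in both settings.

1. *Finitely many prices.* We attach a number $G(A)$ to the consumption matrix $A$ and bound the loss above and below in terms of it (Theorems 1 and 2). With the other primitives normalized, markets of polynomial size suffice on a family of networks if and only if $G$ is polynomially bounded. This holds for hotel stays and for itineraries of at most two legs. It can fail with three legs.

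2. *The worst network.* If products use at most $w\ge3$ units of resource, the worst-case market size needed for a small constant loss is $(w-1)^{3d}$, up to polynomial factors. Two price vectors suffice for the lower bound (Theorem 3).

3. *A box of prices.* For $d\ge2$, the exponents $1/(d+3)$ and $1/(3+d/s)$ of Besbes and Zeevi are the minimax exponents over all policies (Theorems 4 and 5). Strong concavity and a well-conditioned demand function do not improve them.

### 1.2 Related literature

The network model and its deterministic relaxation are due to Gallego and van Ryzin (1997). For finite price sets, square-root regret follows from the work on bandits with knapsacks by Badanidiyuru et al. (2018), where all sales end at the first shortage. Ferreira et al. (2018) allow lost sales and analyze Thompson sampling against the linear program. Simchi-Levi et al. (2019) end sales at the first shortage and prove lower bounds above the square-root order by limiting price changes. We place no limit on price changes.

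For a continuum of prices, Chen et al. (2019) approach the square-root rate for very smooth demand. Miao and Wang (2024, 2025) attain it, up to logarithms, with polynomial dependence on dimension. Their 2024 paper notes that unaffected products could remain on sale, but adopts a global cutoff. Our results do not contradict any of these, because the benchmark differs. For unconstrained smooth bandits without concavity the exponent is $s/(2s+d)$; see Kleinberg (2004) and Liu et al. (2021). The loss in Theorem 5 exceeds even that order.

We borrow several ideas. Testing before planning comes from Besbes and Zeevi, and the hypothesis tests and local bumps are standard (Tsybakov 2009). Exponential growth of triangular inverses is classical (Higham 2002). Our stability lemma is in the spirit of the continuity of reflection maps (Harrison and Reiman 1981). The contrast between two and three resources has an analogue in the complexity of greedy matching and of circuits without fan-out (Mayr and Subramanian 1992).

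**The remainder of the paper.** Section 2 states the model. Section 3 treats finite price sets and Section 4 treats boxes. Proofs are in Appendices A–C.

## 2 Problem Formulation

**The model.** There are $d$ products and $\ell$ resources. Product $j$ uses $a_{ij}$ units of resource $i$. The matrix $A=[a_{ij}]$ has nonnegative integer entries, largest entry $\bar a$, and no zero column. Prices lie in a compact set $\mathcal D_p\subset(0,\bar p]^d$ containing a shut-off vector $p_\infty$.

In a market of size $n$ the initial inventory is $nx$, where $x>0$. While $p$ is posted, requests for the products arrive as independent Poisson streams with rates $n\lambda(p)$. The season is $[0,T]$. As in Besbes and Zeevi, the firm knows only that $\lambda$ belongs to

$$\mathcal L=\{\lambda:\ \|\lambda(p)\|_\infty<M\text{ for all }p,\quad \sup_p p\cdot\lambda(p)>m,\quad \lambda(p_\infty)=0\}.$$

**The stock-out rule.** A request is accepted if the remaining inventory covers it, and is lost otherwise. The firm influences sales only through prices. This rule is our departure from the original model.

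**Policies and objective.** A policy $\pi$ is a non-anticipating, possibly randomized price process with right-continuous paths that have left limits. Our lower bounds let it observe lost requests, while our upper bounds use only sales. Let $J_n^\pi(\lambda)$ be its expected revenue and let $J_n^*(\lambda)=\sup_\pi J_n^\pi(\lambda)$. The minimax relative loss over a class $\mathcal C$ is

$$\mathcal R_n(\mathcal C)=\inf_\pi\sup_{\lambda\in\mathcal C}\Big(1-\frac{J_n^\pi(\lambda)}{J_n^*(\lambda)}\Big).$$

Put $z=\bar a d\ell$. The symbol $\Pi$ denotes a polynomial factor $(2z)^C$. Here $C$ may change between occurrences and depends only on $T,M,m,\bar p$ and a lower bound on $\min_i x_i$.

## 3 Main Results

In this section $\mathcal D_p$ consists of $k$ price vectors and $p_\infty$.

### 3.1 The proposed pricing policy

Given a price path $p(\cdot)$, consider the deterministic system in which product $j$ sells at rate $\lambda_j(p(t))$ until one of its resources is exhausted, starting from inventory $x$. Let $\Phi(p;\lambda)$ be its revenue, and let $V(\lambda)=\sup_{p(\cdot)}\Phi(p;\lambda)$. We use this *fluid problem* in place of the usual linear program.

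**Algorithm 1: $\pi(\tau)$**

**Step 1. Testing.** Post each of the $k$ prices for time $\tau/k$. Let $\hat\lambda$ be the observed sales divided by $n\tau/k$, with $\hat\lambda(p_\infty)=0$.

**Step 2. Planning.** Choose a path $\hat p$ with $\Phi(\hat p;\hat\lambda)\ge V(\hat\lambda)-1/n$.

**Step 3. Selling.** Post $\hat p(t-\tau)$ at each time $t\in[\tau,T]$.

Step 2 need not be a convex problem, and we make no claim about its running time.

### 3.2 Theoretical analysis

**Definition 1.** A *triangular submatrix* of $A$ is a square submatrix whose rows and columns have been ordered so that it is lower triangular with positive diagonal. The *amplification* $G=G(A)$ is the largest absolute entry of the inverse of any triangular submatrix, or $1$ if that is larger.

**Proposition 1.**

1. *If $A$ is totally unimodular, then $G=1$.*
2. *If all column sums are at most $w$, where $w\ge2$, then $G\le(w-1)^{d-1}$.*
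3. *For even $d\ge4$, some $d\times d$ zero-one matrix with at most three ones per column has $G\ge2^{d/2-2}$.*

Part 1 covers hotel stays, which use consecutive nights. Part 2 gives $G=1$ for two-leg itineraries.

**Theorem 1.** *For every network and every $n$, Algorithm 1 with $\tau=Tn^{-1/3}$ has relative loss at most $\Pi\,k\,G\,n^{-1/3}$, uniformly over $\mathcal L$.*

**Intuition.** An extra sale of one product displaces sales of products that close later. This frees other resources, which permits further sales, and so on. Listing resources in the order in which they run out makes these effects a triangular linear system, and $G$ bounds its solution.

### 3.3 Fundamental limits on achievable performance

#### 3.3.1 A lower bound for every network

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $A$ with $G>1$ there are inventories $x_i\ge1$ and a price set $\{p^+,p^-,p_\infty\}\subset(0,3]^d$ such that, with $T=M=2$ and $m=1$,*

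$$\mathcal R_n(\mathcal L)\ge(2z)^{-C}\,G\,n^{-1/2}\qquad\text{for all }n\ge(2z)^CG^2 .$$

**Proof sketch.** Two products compete for one resource, and the two prices divide it between them slightly differently. Inventories are chosen so that later stock-outs multiply this difference by $G$. The firm then faces a two-armed bandit whose stakes are magnified by $G$.

#### 3.3.2 Optimality of the proposed policy on the worst networks

**Theorem 3.** *Fix $w\ge3$. There are $c,C>0$, depending only on $w$, with the following property. For each even $d\ge6$ there is an instance with $d$ products, $d-2$ resources, column sums at most $w$ and $k=2$ such that*

$$\mathcal R_n(\mathcal L)\ge c\,(w-1)^d\,n^{-1/3}\qquad\text{for all }n\ge C(w-1)^{3d}.$$

*The instance has $T=8$, $M=\bar p=3$, $m=1$ and all $x_i\ge2$.*

**Proof sketch.** The firm must decide at the outset which of two resources to exhaust first. Both hesitation and a wrong decision waste stock. A chain of later stock-outs multiplies the waste by $w-1$ at each link.

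**Discussion.** Let $n^*(\varepsilon)$ be the market size beyond which the minimax loss stays at most $\varepsilon$. On the instance of Theorem 2, for $\varepsilon\le1/\Pi$,

$$(G/\varepsilon)^2/\Pi\ \le\ n^*(\varepsilon)\ \le\ \Pi\,(G/\varepsilon)^3 .$$

The upper bound holds on every two-price instance of the network. Thus $G$ determines the worst-case market size up to polynomial equivalence, network by network.

Theorem 3 attains the upper end. For fixed $w\ge3$ and $\varepsilon$ below a constant depending on $w$, the worst case is $(w-1)^{3d}\varepsilon^{-3}$ up to a polynomial in $d$. Allowing three units per product instead of two therefore raises the requirement from a polynomial to $8^d$.

## 4 Extensions

Now let $\mathcal D_p$ be a box. For an integer $s\ge1$, let $\mathcal L_s$ consist of those $\lambda\in\mathcal L$ whose partial derivatives of order $s-1$ are $L$-Lipschitz. Constants in this section may depend on everything except $n$.

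### 4.1 The blind pricing policy

**Algorithm 2: $\pi(\tau,h)$.** Divide the box into $h^{-d}$ congruent cells. In each cell place a regular interior grid with $s$ points per coordinate. Test all grid points for equal shares of $[0,\tau]$. On each cell let $\hat\lambda$ be the positive part of the tensor-product polynomial that interpolates the observed sales rates, divided by $n$. Then perform Steps 2 and 3 of Algorithm 1.

### 4.2 Performance analysis

**Theorem 4.** *With $\tau\asymp h^s\asymp(\log n/n)^{s/(3s+d)}$, Algorithm 2 has relative loss $O\big((\log n/n)^{s/(3s+d)}\big)$, uniformly over $\mathcal L_s$.*

This bound needs neither concavity nor invertibility. Adding them does not improve the exponent.

**Theorem 5.** *Fix $d\ge2$ and $s\ge1$, and let $A$ be the $d\times d$ identity matrix. There are inventories $x$ and constants $a,T,M,m,L,c>0$ such that, with $\mathcal D_p=[1,a]^d$,*

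$$\mathcal R_n(\mathcal L_s^*)\ge c\,n^{-s/(3s+d)}\qquad\text{for all large }n.$$

*Here $\mathcal L_s^*$ consists of those $\lambda\in\mathcal L_s$ for which:*

1. *$\lambda$ is a $C^\infty$ bijection onto $[0,a-1]^d$;*
2. *$(\lambda(p)-\lambda(p'))\cdot(p-p')\le-c\,\|p-p'\|_2^2$ for all $p,p'$;*
3. *the revenue rate, as a function of the demand vector $y$, is $r(y)=\sum_jy_j(a-y_j)$.*

**Remarks.**

1. These functions satisfy Assumptions 1 and 2 of Besbes and Zeevi. Under the present stock-out rule, therefore, no policy improves the exponents in their Theorems 4 and 5. For $s\ge2$ the functions also meet the smoothness, nondegeneracy and strong concavity conditions in Assumptions 1 and 2 of Miao and Wang (2024).

2. Knowing total revenue does not reveal how it is divided among products, and after a stock-out this division matters. The proof hides a small transfer of revenue between two products at an unknown price. Its direction determines which product should sell out first. The construction uses the modeling assumption that demand depends on the whole posted price vector, including the prices of sold-out products.

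## 5 Concluding Remarks

When stock-outs close individual products, an early error can spread through the network. The amplification $G$ measures this effect for finite price sets. For price boxes, a fixed initial test is already optimal in the worst case, up to a logarithm.

We have not determined which networks need markets of size $G^2$ and which need $G^3$. The logarithmic gap between Theorems 4 and 5 also remains. Models in which customers react to unavailability are outside our analysis.

## References

Badanidiyuru, A., Kleinberg, R. and Slivkins, A. (2018), 'Bandits with knapsacks', *Journal of the ACM* **65**(3).

Besbes, O. and Zeevi, A. (2012), 'Blind network revenue management', *Operations Research* **60**, 1537–1550. Numbering follows the version of June 30, 2010.

Brémaud, P. (1981), *Point Processes and Queues: Martingale Dynamics*, Springer.

Chen, Q., Jasin, S. and Duenyas, I. (2019), 'Nonparametric self-adjusting control for joint learning and optimization of multiproduct pricing with finite resource capacity', *Mathematics of Operations Research* **44**, 601–631.

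Ferreira, K. J., Simchi-Levi, D. and Wang, H. (2018), 'Online network revenue management using Thompson sampling', *Operations Research* **66**, 1586–1602.

Gallego, G. and van Ryzin, G. (1997), 'A multiproduct dynamic pricing problem and its applications to network yield management', *Operations Research* **45**, 24–41.

Harrison, J. M. and Reiman, M. I. (1981), 'Reflected Brownian motion on an orthant', *Annals of Probability* **9**, 302–308.

Higham, N. J. (2002), *Accuracy and Stability of Numerical Algorithms*, 2nd edn, SIAM.

Kleinberg, R. (2004), 'Nearly tight bounds for the continuum-armed bandit problem', *NIPS*.

Liu, Y., Wang, Y. and Singh, A. (2021), 'Smooth bandit optimization: generalization to Hölder space', *AISTATS*.

Mayr, E. W. and Subramanian, A. (1992), 'The complexity of circuit value and network stability', *Journal of Computer and System Sciences* **44**, 302–323.

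Miao, S. and Wang, Y. (2024), 'Demand balancing in primal-dual optimization for blind network revenue management', arXiv:2404.04467.

Miao, S. and Wang, Y. (2025), 'Network revenue management with nonparametric demand learning: $\sqrt T$-regret and polynomial dimension dependency', *Mathematics of Operations Research*, doi:10.1287/moor.2022.0086.

Simchi-Levi, D., Xu, Y. and Zhao, J. (2019), 'Blind network revenue management and bandits with knapsacks under limited switches', arXiv:1911.01067.

Tsybakov, A. (2009), *Introduction to Nonparametric Estimation*, Springer.

## A Preliminaries and Proofs for Section 3

**Notation.** A *system* consists of nondecreasing right-continuous request functions $Q_j$ on $[0,T]$, with $Q_j(0)=0$, and resource closing times $\theta_i\in[0,T]\cup\{\infty\}$. Product $j$ closes at $\sigma_j=\min\{\theta_i:a_{ij}>0\}$ and has sales $S_j=Q_j(\sigma_j\wedge T)$. The system has *tolerance* $e$ if

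$$AS\le x,\qquad\text{and}\qquad (AS)_i\ge x_i-e\ \text{ whenever }\theta_i\le T.$$

A fluid trajectory is a system with tolerance $0$.

**Comment 1.** In the stochastic model, let $Q_j$ count requests divided by $n$, and let $\theta_i$ be the first time resource $i$ holds fewer than $\bar a$ units. Every request for $j$ up to $\sigma_j$ is accepted. A later sale takes at least one unit from a resource holding fewer than $\bar a$, so there are at most $\ell\bar a$ such *late sales* in total. Hence this is a system with tolerance $e_n=2\ell\bar a^2/n$.

**Comment 2.** For lower bounds with a finite price set we may assume that $p_\infty$ is never posted. Nothing is sold or learned while it is posted. Deleting those intervals, and filling the end of the season with any other price, cannot lower revenue under any $\lambda$.

The next three lemmas are proved in Appendix C.

**Lemma 1 (stability).** *Let two systems have tolerance $e$, and suppose $|Q_j(t)-Q_j'(t)|\le D$ for all $j,t$. Put $\mu_j=\sigma_j\wedge\sigma_j'\wedge T$ and*

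$$u_j=[S_j'-Q_j'(\mu_j)]-[S_j-Q_j(\mu_j)].$$

*Then $\|u\|_\infty\le dG(e+\bar adD)$.*

At most one bracket is nonzero, so $|u_j|$ is the amount of product $j$ sold in one system after it has closed in the other.

**Lemma 2.** *Let $\lambda\in\mathcal L$.*

*(a) For every path $p$ and every bounded measurable $\lambda'\ge0$, $|\Phi(p;\lambda)-\Phi(p;\lambda')|\le\Pi G\|\lambda-\lambda'\|_\infty$.*

*(b) Delaying a path by $\tau$, with arbitrary prices inserted at the start, changes $\Phi(\cdot\,;\lambda)$ by at most $\Pi G\tau$.*

*(c) If $p$ is the random price path of a policy $\pi$, then $|J_n^\pi(\lambda)/n-\mathbb E\Phi(p;\lambda)|\le\Pi Gn^{-1/2}$. Consequently $|J_n^*(\lambda)/n-V(\lambda)|\le\Pi Gn^{-1/2}$.*

**Lemma 3 (testing).** *Let $\lambda^0$ and $\lambda^{\pm,\nu}$, $1\le\nu\le K$, be demand functions. Suppose that for each sign and every $p$, with $0/0=0$,*

$$\frac1K\sum_{\nu}\sum_j\frac{(\lambda_j^{\pm,\nu}(p)-\lambda_j^0(p))^2}{\lambda_j^{\pm,\nu}(p)}\le\frac1{8n\tau}.$$

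*For every policy and every event $E$ determined by the history on $[0,\tau]$, some $\nu$ has $\mathbb P_{+,\nu}(E)\ge1/4$ or $\mathbb P_{-,\nu}(E^c)\ge1/4$.*

**Proof of Theorem 1.** Let $\tilde\lambda$ be the estimate computed from requests instead of sales. It equals $\hat\lambda$ if the test receives at most $n\min_ix_i/\bar a$ requests. By Markov's inequality this fails with probability at most $\Pi\tau$.

When the estimates agree, Lemma 2(a), used twice, and Lemma 2(b) show that the posted path has fluid revenue at least

$$V(\lambda)-1/n-\Pi G\big(\tau+\|\tilde\lambda-\lambda\|_\infty\big).$$

Otherwise its fluid revenue is nonnegative. Posting a price with revenue rate above $m$ gives $V(\lambda)\ge m\min\{T,\min_ix_i/(\bar adM)\}\ge1/\Pi$. Lemma 2(c) now yields

$$1-J_n^\pi/J_n^*\le\Pi G\big(\tau+\mathbb E\|\tilde\lambda-\lambda\|_\infty+n^{-1/2}\big).\tag{1}$$

Each of the $kd$ estimates is unbiased, with variance at most $Mk/(n\tau)$. Hence $\mathbb E\|\tilde\lambda-\lambda\|_\infty\le k(dM/(n\tau))^{1/2}$. Substituting $\tau=Tn^{-1/3}$ finishes the proof. ∎

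**Proof of Theorem 2.**

*Step 1: the amplifying direction.* Choose a triangular submatrix $B$ whose inverse has an entry of absolute value $G$. Since $G>1$, the entry is off the diagonal. After passing to a contiguous diagonal block and renumbering, $B=(a_{ij})_{i,j\le q}$ and the entry is in position $(q,1)$. Let $v$ be $a_{11}$ times the first column of $B^{-1}$. Then

$$v_1=1,\qquad G\le|v_q|\le\|v\|_\infty\le\bar aG,\qquad\sum_{j\le q}a_{ij}v_j=0\quad(2\le i\le q).\tag{2}$$

Delete from $B$ every row and column whose index has $v_j=0$, and renumber. This preserves (2). Now $v_2=-a_{21}/a_{22}\ne0$, so products 1 and 2 both use resource 2.

*Step 2: the instance.* Put $t_1=1$ and $t_j=1+(j-2)/d$ for $2\le j\le q$. Set $x_i=\sum_{j\le q}a_{ij}t_j$ for $2\le i\le q$, and $x_i=4\bar ad$ for every other resource. Define

$$\eta=\frac1{16\bar ad^3G},\qquad\zeta=\frac\eta{8\bar a},\qquad\delta=\frac1{4\bar a\sqrt n}.$$

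For large $C$, the hypothesis on $n$ gives $\delta\le\zeta$ and $dGe_n\le1/(8d)$.

Let every coordinate of $p^+$ equal 1, except that $p_q^+\in\{1,2\}$ is chosen so that $H=\sum_{j\le q}p_j^+v_j$ satisfies $|H|\ge G/2$. Obtain $p^-$ by adding $\zeta H$ to the first coordinate. Since $|H|\le2d\bar aG$, we have $|\zeta H|\le1/2$. Let $p_\infty=(3,\dots,3)$.

At $p\in\{p^+,p^-\}$, the demand function $\lambda^\pm$ has

$$\lambda_1=1+\alpha,\qquad\lambda_2=1+v_2\alpha,\qquad\lambda_j=1\ \ (3\le j\le q),\qquad\lambda_j=0\ \ (j>q),$$

where $\alpha=\alpha^\pm(p)$ solves

$$(H+p_1-1)(1+\alpha)=H-\delta|H|\,\mathbf 1\{p\ne p^\pm\}.\tag{3}$$

Then $|\alpha|\le2\zeta$, so the first $q$ rates are within $\eta/4$ of 1 and $\lambda^\pm\in\mathcal L$. Also $a_{21}\lambda_1+a_{22}\lambda_2=a_{21}+a_{22}=x_2$.

*Step 3: the order of stock-outs.* Fix either demand function and a policy that never posts $p_\infty$. Let $\mathcal G$ be the event that $|Q_j(t)-t|\le\eta$ for all $j\le q$ and $t\le2$. Bernstein's inequality for counting-process martingales gives $\mathbb P(\mathcal G^c)\le2d\exp(-cn\eta^2)$ with an absolute $c>0$. Proposition 1 gives $\log G\le z$, so this probability is at most $n^{-2}$ when $C$ is large.

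On $\mathcal G$, only resources $2,\dots,q$ can close. Compare with the fluid system in which products $1,\dots,q$ have rate 1. There product $j$ closes at $t_j$. Lemma 1 gives

$$|\sigma_j\wedge2-t_j|\le dG(e_n+\bar ad\eta)+2\eta<1/(2d)\qquad(j\le q).$$

Thus $1/2<\sigma_2<\dots<\sigma_q<2$. Among resources $2,\dots,q$, product $j\ge2$ uses only those with $i\ge j$, and $\theta_i\ge\sigma_i>\sigma_j$ for $i>j$. Hence $\theta_j=\sigma_j$ for $2\le j\le q$, and $\sigma_1=\theta_2$.

In particular $|(AS)_i-x_i|\le e_n$ for $2\le i\le q$. Inverting the block of $B$ with indices $2,\dots,q$ and using (2), we obtain

$$|S_j-t_j-v_j(S_1-1)|\le dGe_n\qquad(j\le q).\tag{4}$$

*Step 4: expected revenue.* Let $\vartheta=\theta_2\wedge2$ and $c_*=\sum_{j\le q}p_j^+t_j$, and put

$$X=\int_0^\vartheta(H+p_1(t-)-1)\,dQ_1(t),\qquad Z=\frac{a_{21}Q_1(\vartheta)+a_{22}Q_2(\vartheta)}{x_2}.$$

On $\mathcal G$ we have $|Z-1|\le e_n$. By (4) and the bound on late sales, realized revenue divided by $n$ is then within $\Pi G/n$ of $c_*+X-HZ$. Both quantities have $L^2$ norm at most $\Pi G$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $\Pi G/n$ to their expected difference.

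Let $W$ be the time in $[0,\vartheta]$ spent at the wrong price, which is $p^\mp$ under $\lambda^\pm$. Optional stopping and (3) give $\mathbb EZ=\mathbb E\vartheta$ and $\mathbb EX=H\,\mathbb E\vartheta-\delta|H|\,\mathbb EW$. Therefore

$$\big|J_n^\pi/n-c_*+\delta|H|\,\mathbb EW\big|\le\Pi G/n.\tag{5}$$

An informed firm can make $W=0$.

*Step 5: testing.* Apply Lemma 3 with $K=1$, $\lambda^0=\lambda^+$ and $\tau=1/2$. Its left side is at most $4\bar a^2\delta^2=1/(4n)$. Let $E$ be the event that $p^-$ is posted for at least half of $[0,1/2]$. Under one of the two demand functions, $\mathbb EW\ge\frac14(\frac14-n^{-2})\ge1/20$. For that function, (5) gives

$$\frac{J_n^*-J_n^\pi}{n}\ge\frac{G}{160\,\bar a\sqrt n}-\frac{\Pi G}{n}.$$

Since $J_n^*\le12dn$, the theorem follows for large $C$. ∎

**Proof of Theorem 3.** Put $b=w-1$ and $N=d-4$, so that $N$ is even.

*Step 1: the instance.* There are two entry resources $\alpha,\beta$, each with inventory 2, and chain resources $1,\dots,N$. The products are as follows.

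- Each entry resource has a *waste* product, which uses one unit of it alone.
- Each entry resource has a *feeder* product, which uses one unit of it and one unit of chain resource 1.
- Chain product $j$ uses one unit of resource $j$ and, if $j<N$, $b$ units of resource $j+1$.

Put $g_j=b^{j-N}$ and $t_j=3+4g_j$. The chain inventories are $x_1=3+t_1$ and $x_{j+1}=bt_j+t_{j+1}$.

Chain products have demand rate 1 at both prices. At $p^+$, the feeder of $\alpha$ has rate 2 and the waste product of $\beta$ has rate $\omega_+$. At $p^-$, the feeder of $\beta$ has rate 2 and the waste product of $\alpha$ has rate $\omega_-$. At each price vector the remaining two products have rate 0 and price 2.

Every product with positive demand is priced at its column sum divided by $\sum_ix_i$, except that chain product $N$ carries an additional premium of 1. Let $p_\infty=(3,\dots,3)$. Fluid revenue is then at most $1+S_N$, with equality if all resources are exhausted.

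Let $\delta=n^{-1/3}/2$. Under $\lambda^\pm$ set $\omega_\pm=1$ and $\omega_\mp=1+\delta$. Under $\lambda^0$ set both to 1. By symmetry it suffices to analyze $\lambda^+$, and by Comment 2 we consider paths that avoid $p_\infty$.

*Step 2: the entry resources.* Chain resource 1 cannot run out by time 2, because its consumption is then at most $6<x_1$. Each entry resource is drawn at a rate in $[1,2]$ while it lasts, so it runs out during $[1,2]$. Write total waste sales as $1+\Delta$. Total feeder sales are then $3-\Delta$.

Let $s_\pm$ be the time spent at $p^\pm$ before the first entry resource runs out. Waste is at least $s_++(1+\delta)s_-$.

- If $\alpha$ runs out first, then $2s_++(1+\delta)s_-=2$, so $\Delta\ge s_-/2$.
- If $\beta$ runs out first, then $s_++2s_-=2$, so $\Delta\ge\delta$.

Thus $\Delta\ge0$ always, and $\Delta\ge\delta/4$ if $p^-$ is posted for at least half of $[0,\delta]$.

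The path that posts $p^+$ until time 1 and $p^-$ afterwards has $\Delta=0$. On this path chain resource $j$ runs out at $t_j$, and revenue is $1+t_N=8$.

*Step 3: the chain.* For an arbitrary path let $\Delta'=\min\{\Delta,g_1\}$ and $y_j=t_j+(-b)^{j-1}\Delta'$. Since $|y_j-t_j|\le g_j$ and $b\ge2$, we have $3<y_1<\dots<y_N\le8$. Moreover,

$$x_1=3-\Delta'+y_1,\qquad x_{j+1}=by_j+y_{j+1}.$$

We show by induction that $S_j\ge y_j$ for odd $j$ and $S_j\le y_j$ for even $j$.

Let $j$ be odd. Other products take at most $x_j-y_j$ of resource $j$. For $j=1$ this holds because feeder sales are at most $3-\Delta'$, and otherwise it is the induction hypothesis. By any time $t<y_j$, consumption of resource $j+1$ is at most $(b+1)t<x_{j+1}$. So product $j$ stays open until $y_j$, which gives $S_j\ge y_j$. Then $S_{j+1}\le x_{j+1}-bS_j\le y_{j+1}$.

Since $N$ is even, it follows that

$$\Phi\le1+y_N=8-\min\{b^{N-1}\Delta,1\}.$$

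*Step 4: conclusion.* Lemma 3 applies with $K=1$ and $\tau=\delta$, because $\delta^2=1/(8n\delta)$. Under one of $\lambda^\pm$, the wrong price is posted for at least half of $[0,\delta]$ with probability at least $1/4$. For $n\ge b^{3d}$ we have $b^{N-1}\delta/4\le1$, so the expected fluid revenue is at most $8-b^{N-1}\delta/16$. Lemma 2(c) and $G\le b^d$ give

$$\frac{J_n^*-J_n^\pi}{n}\ge\frac{b^{d-5}}{32}\,n^{-1/3}-\Pi\,b^dn^{-1/2}.$$

For fixed $w$, the factor $\Pi$ is polynomial in $d$, while $n^{1/6}\ge C^{1/6}2^{d/2}$. For large $C$ the second term is therefore at most half the first, for every $d$. Finally, $J_n^*\le9n$. ∎

## B Proofs for Section 4

**Proof of Theorem 4.** The derivation of (1) applies unchanged. Interpolation on a cell reproduces polynomials of total degree at most $s-1$. Its operator norm in the supremum norm depends only on $s$ and $d$. By Taylor's theorem, $\|\tilde\lambda-\lambda\|_\infty$ is at most a constant times the sum of $h^s$ and the largest error at a grid point.

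There are $\kappa=(s/h)^d$ grid points, and $n\tau/\kappa\ge\log n$ for large $n$. Poisson tail bounds and a union bound give

$$\mathbb E\|\tilde\lambda-\lambda\|_\infty=O\Big(h^s+\sqrt{\kappa\log n/(n\tau)}\Big).$$

The stated tuning makes this and $\tau$ both $O\big((\log n/n)^{s/(3s+d)}\big)$. ∎

**Proof of Theorem 5.** We construct inverse demand functions on $[0,\Lambda]^d$, where $\Lambda>56$ is a large constant and $a=\Lambda+1$. For a demand vector $y$ write $\tilde y=(y_j-a/2)_{j\ge3}$; terms involving $\tilde y$ vanish when $d=2$. In this proof $|\cdot|$ is the Euclidean norm. Take $T=6$, $x_1=x_2=10$, and $x_j=7\Lambda$ for $j\ge3$. Products $j\ge3$ then never close in the fluid model.

*Step 1: transfers of revenue.* Let $F$ be smooth and vanish unless $(y_1,y_2)$ lies in a compact subset of $(0,\Lambda)^2$. Define

$$\gamma_F(y)=(a,\dots,a)-y+F(y)\,\big(-1/y_1,\ 1/y_2,\ 0,\dots,0\big).$$

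Then $y\cdot\gamma_F(y)=r(y)$ for every $F$. The function $F$ only moves revenue from product 1 to product 2.

Choose a smooth $q:\mathbb R\to\mathbb R$, with $q'\le-c_0$ for some $c_0\in(0,1]$, such that

$$q(u)=2-u\ \text{ off }[\tfrac14,14],\qquad q(u)=5/u\ \text{ on }[4,6],\qquad uq(u)\le5\ \text{ for }u\ge0.$$

For $u>0$, one can round the four corners of $\max\{2-u,\ \min\{\frac32-\frac u{100},\ \frac5u,\ 15-2u\}\}$, rounding the two concave corners from below.

Let $\chi_0$ and $\psi_0$ be smooth and $[0,1]$-valued. Take $\chi_0$ supported in $(\frac14,\frac34)$ and equal to 1 near $\frac12$. Take $\psi_0$ supported in the unit ball and equal to 1 near 0. For a small constant $\varrho$ put $\chi(u)=\chi_0(u/\Lambda)$ and $\psi(u,\tilde y)=\psi_0(u-5,\tilde y/\varrho)$. Define

$$g(u,\tilde y)=u\,(q(u)-2+u)+\psi(u,\tilde y)|\tilde y|^2,$$

$$F^0(y)=\chi(y_1)g(y_2,\tilde y)-\chi(y_2)g(y_1,\tilde y).$$

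The two terms of $F^0$ have disjoint supports. On the support of the first, the second coordinate of $\gamma_{F^0}$ is

$$a-2+(1-\chi(y_1))(2-y_2)+\chi(y_1)q(y_2)+\chi(y_1)\psi|\tilde y|^2/y_2,$$

and the correction to the first coordinate has gradient $O(1/\Lambda)$. The other support is symmetric. So the Jacobian of $\gamma_{F^0}$ is everywhere a diagonal matrix with entries at most $-c_0$, plus an error $O(\varrho+1/\Lambda)$. Fix $\varrho$ small and $\Lambda$ large so that its symmetric part is at most $-(c_0/2)I$.

For large $\Lambda$ we also have, throughout $[0,\Lambda]^d$,

$$y_2(2-y_2)+F^0(y)-|\tilde y|^2\le5.\tag{6}$$

Indeed, where $\chi(y_2)=0$ the left side is a convex combination of $y_2(2-y_2)-|\tilde y|^2$ and $y_2q(y_2)-(1-\psi)|\tilde y|^2$. Elsewhere $y_2>\Lambda/4$, and $g$ is bounded independently of $\Lambda$. Equality holds in (6) on a small ball $U$ centered at $(\Lambda/2,5,a/2,\dots,a/2)$.

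*Step 2: the alternatives.* For small $h$, choose $K\ge c_1h^{-d}$ disjoint balls of radius $h$ in $U$, with centers $y^\nu$. Let $\varphi$ be a smooth $[0,1]$-valued function supported in the open unit ball, with $\varphi(0)=1$. Put $\varepsilon=c_2h^s$ and

$$F^{+,\nu}(y)=F^0(y)+\varepsilon\,\varphi\big((y-y^\nu)/h\big),$$

$$F^{-,\nu}(y)=-F^{+,\nu}(y_2,y_1,y_3,\dots,y_d).$$

The bump has $C^s$ norm $O(c_2)$. For small $c_2$, the Jacobians of all the maps $\gamma_F$ therefore have symmetric part at most $-(c_0/4)I$. So these maps are diffeomorphisms of $\mathbb R^d$.

For fixed $\tilde y$, the first two coordinates of $\gamma_F$ define a bijection of the plane that equals $(a-y_1,a-y_2)$ outside $(0,\Lambda)^2$. Hence $\gamma_F$ maps $[0,\Lambda]^d$ onto $[1,a]^d$ and sends 0 to $p_\infty=(a,\dots,a)$.

Let $\lambda^0$ and $\lambda^{\pm,\nu}$ be the inverses. By the inverse function theorem, their derivatives up to order $s$ are bounded uniformly in $h$ and $\nu$. They satisfy property 2 because the maps $-\gamma_F$ are uniformly strongly monotone and Lipschitz. Thus they belong to $\mathcal L_s^*$ with $M=a$, $m=1$ and suitable $L,c$.

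The function $\lambda^{+,\nu}$ differs from $\lambda^0$ only on the image of the $\nu$th ball under $\gamma_{F^0}$. These images are disjoint. On each, the difference is $O(\varepsilon)$ and all rates are at least 1. The same holds for the other sign. So the left side in Lemma 3 is $O(\varepsilon^2h^d)$.

*Step 3: fluid revenue under $\lambda^{+,\nu}$.* Put

$$c^+=(a-4,a-2,0,\dots,0),\qquad y^+=(2,1,a/2,\dots,a/2),\qquad\rho=5+(d-2)a^2/4.$$

Let $c^-$ be $c^+$ with its first two coordinates exchanged, and let $V_0=c^+\cdot x+6\rho=c^-\cdot x+6\rho$. For a path with demand $y(t)=\lambda^{+,\nu}(p(t))$ and either choice of sign,

$$\Phi=c^\pm\cdot S+\int_0^6\sum_{j\text{ open}}\big(p_j(t)-c_j^\pm\big)\,y_j(t)\,dt,\qquad c^\pm\cdot S\le c^\pm\cdot x.\tag{7}$$

With $c^+$, the integrand is as follows.

- While all products are open, it equals $\rho-|y-y^+|^2$.
- When only product 1 is closed, it is at most $\rho+\varepsilon\varphi((y-y^\nu)/h)$ by (6), with equality on $U$.
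- When products 1 and 2 are both closed, it is at most $\rho-5$.

An informed firm can induce $y^+$ until time 5. This exhausts product 1 and leaves 5 units of product 2. It can then induce $y^\nu$ for half a time unit, and the reflection of $y^\nu$ in the plane $y_2=5$ for the last half. Both points lie in $U$, and product 2 runs out exactly at time 6. Hence

$$V(\lambda^{+,\nu})\ge V_0+\varepsilon/2.\tag{8}$$

Set $\tau=48\varepsilon$. For small $h$ no product closes before $\tau$. Let $E$ be the set of paths with $p_1\ge p_2$ for at least half of $[0,\tau]$. We claim that $\Phi\le V_0$ on $E$.

Suppose first that product 2 closes strictly before product 1, and use $c^-$ in (7). The integrand is at most $\rho$ when both products are open or both are closed. When only product 2 is closed, it equals

$$\rho-5+y_1(2-y_1)-F^{+,\nu}(y)-|\tilde y|^2.$$

This is at most $\rho$, by (6) with the first two coordinates exchanged and by $F^{+,\nu}\ge F^0$. So $\Phi\le V_0$.

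Otherwise use $c^+$. If $|y-y^+|<1/2$, then $F^{+,\nu}(y)=0$ and $p_1-p_2=y_2-y_1<0$. Thus $|y-y^+|^2\ge1/4$ whenever $p_1\ge p_2$. On $E$ this gives $\Phi\le V_0+6\varepsilon-\tau/8=V_0$, proving the claim.

By (8), every path in $E$ falls at least $\varepsilon/2$ short of $V$ under each $\lambda^{+,\nu}$. By symmetry, every path in $E^c$ does so under each $\lambda^{-,\nu}$.

*Step 4: conclusion.* The hypothesis of Lemma 3 holds when $n\varepsilon^3h^d$ is a sufficiently small constant. Take $h=c_3n^{-1/(3s+d)}$ with $c_3$ small. For any policy, Lemmas 3 and 2(c) give an alternative under which

$$(J_n^*-J_n^\pi)/n\ge\varepsilon/8-O(n^{-1/2}).$$

Here $\varepsilon\asymp n^{-s/(3s+d)}$ dominates $n^{-1/2}$, and $J_n^*=O(n)$. ∎

## C Proofs of Auxiliary Results

**Proof of Proposition 1.** Part 1 follows from Cramer's rule.

For part 2, let $y$ be row $i$ of $B^{-1}$, where $B$ is a triangular submatrix. Then $|y_i|\le1$, and $y_j=0$ for $j>i$. For $j<i$ we have $y_jB_{jj}=-\sum_{r>j}y_rB_{rj}$, so $|y_j|\le(w-1)\max_{r>j}|y_r|$. Induction gives $|y_j|\le(w-1)^{i-j}$.

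For part 3, form $d/2$ layers of two products each. Every product uses a resource of its own and both resources of the next layer, if there is one. This matrix is triangular. In the first column of its inverse, both entries of layer $j\ge2$ equal $-(-2)^{j-2}$. ∎

**Proof of Lemma 1.** Number the resources in nondecreasing order of $\theta_i\wedge\theta_i'$. Assign each product to the first resource that it uses, and let $P_i$ be the set of products assigned to $i$. Products assigned to later resources do not use $i$. Put $\Xi=e+\bar adD$ and

$$U_i=\sum_{j\in P_i}a_{ij}u_j,\qquad Y_i=\sum_{i'<i}\ \sum_{j\in P_{i'}}a_{ij}u_j,$$

so that $(Au)_i=U_i+Y_i$.

Suppose $\theta_i\le\theta_i'$ and $\theta_i\le T$. Each $j\in P_i$ has $\mu_j=\sigma_j=\theta_i$, and hence $u_j\ge0$. Tolerance gives $(AS'-AS)_i\le e$, and we have $|S_j'-S_j-u_j|\le D$ for every $j$. Therefore $0\le U_i\le\Xi-Y_i$.

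If instead $\theta_i'<\theta_i$, then $u_j\le0$ on $P_i$ and $-\Xi-Y_i\le U_i\le0$. If both times are infinite, then $u_j=0$ on $P_i$.

In every case there are $\xi_i\in\{\Xi,-\Xi\}$ and weights $\beta_j\ge0$, with $\sum_{j\in P_i}\beta_j\le1$, such that

$$u_j=\beta_j\,(\xi_i-Y_i)/a_{ij}\qquad(j\in P_i).\tag{9}$$

Hold $\xi$ fixed and read (9) as a recursion that defines $u$ from the weights. The result is affine in each block $(\beta_j)_{j\in P_i}$ when the other blocks are fixed. So $\|u\|_\infty$ is maximized when every block is a vertex of its simplex.

At such a choice, each resource selects at most one product, and unselected products have $u_j=0$. The selected pairs form a triangular submatrix $B$, on which (9) reads $Bu=\xi$. Hence $\|u\|_\infty\le dG\,\Xi$. ∎

**Proof of Lemma 2.** Attach a price path to each of two systems, and put $W_j(t)=\int_0^tp_j(v-)\,dQ_j(v)$. Revenue is $\sum_jW_j(\sigma_j\wedge T)$. Suppose $D$ bounds both $|Q_j-Q_j'|$ and $|W_j-W_j'|/\bar p$. Splitting each product's revenue at $\mu_j$ and using Lemma 1 shows that the two revenues differ by at most

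$$\bar p\,d\,(D+\|u\|_\infty)\le\Pi G(e+D).\tag{10}$$

For (a), take $e=0$ and $D=T\|\lambda-\lambda'\|_\infty$. For (b), take $e=0$ and $D=M\tau$.

For (c), compare the system of Comment 1 with the fluid system driven by the same realized price path. The $2d$ discrepancies that define $D$ are martingales with terminal variance at most $MT/n$. Doob's inequality gives $\mathbb ED\le(8dMT/n)^{1/2}$. Apply (10) with $e=e_n$, and add at most $\bar p\ell\bar a/n$ for late sales. The statement about $J_n^*$ follows because every path has $\Phi\le V$ and every deterministic path is a policy. ∎

**Proof of Lemma 3.** By the likelihood formula for point processes (Brémaud 1981), the divergence $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\lambda)$ of the histories on $[0,\tau]$ equals

$$n\,\mathbb E_0\int_0^\tau\sum_j\Big(\lambda_j^0\log\frac{\lambda_j^0}{\lambda_j}-\lambda_j^0+\lambda_j\Big)(p(t))\,dt.$$

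Since $\log v\le v-1$, each summand is at most $(\lambda_j-\lambda_j^0)^2/\lambda_j$. Averaging over $\nu$ shows that, for each sign, some alternative has divergence at most $1/8$. By Pinsker's inequality, its total variation distance from $\mathbb P_0$ is at most $1/4$. One of $E$ and $E^c$ has $\mathbb P_0$-probability at least $1/2$, and the claim follows. ∎
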